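# Interval Matrices That Keep the Worst Case Finite Optimal Value Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst case finite optimal value of an interval linear program is the supremum of the optimal values of its feasible realizations. It is known to be less than $\infty$ for a real constraint matrix, whereas one interval in the matrix can make it infinite. We determine exactly which interval matrices, with independently varying entries, keep this value less than $\infty$ for all interval right-hand sides and objectives. We call them tame. Every other interval matrix contains a very simple counterexample: all entries but one can be fixed so that, for a suitable right-hand side and objective, the optimal value is $1/t$, where $t$ is the displacement of the remaining entry. For rational data, we prove that recognizing tame matrices is coNP-complete in each of the three canonical forms, and that for a tame matrix the value is at most singly exponential in the input size. For inequality constraints in nonnegative variables with $k$ intervals in the matrix, tameness can be tested in time $2^k$ times a polynomial. The base 2 is optimal under the strong exponential time hypothesis.

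**Key words:** linear programming, interval analysis, interval linear programming, Hoffman constant, coNP-completeness

---

## 1. Introduction

Let

$$f(A,b,c)=\min\ c^Tx\ \text{ subject to }\ x\in M(A,b) \tag{1}$$

be the optimal value of a linear programming (LP) problem with $A\in\mathbb R^{m\times n}$. It is $\infty$ for an infeasible problem and $-\infty$ for an unbounded one. The feasible set $M(A,b)$ is traditionally described by one of the systems

$$Ax=b,\ x\ge 0, \tag{A}$$
$$Ax\le b, \tag{B}$$
$$Ax\le b,\ x\ge 0. \tag{C}$$

The usual transformations between these types duplicate coefficients, so they are not automatically valid for interval data [4].

**Interval data.** An interval matrix $\boldsymbol A=[\underline A,\overline A]$ consists of all matrices $A$ with $\underline A\le A\le\overline A$ entrywise, and interval vectors are defined likewise. A position $(i,j)$ is *uncertain* if $\underline a_{ij}<\overline a_{ij}$, and a row or column is uncertain if it contains such a position. The number of uncertain positions is denoted by $k$. We write $e_i$ for the $i$th unit vector, $e$ for the vector of ones and $\|\cdot\|$ for the 1-norm. In complexity statements the data are rational and $L$ is their encoding length.

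**Interval linear programming.** Interval data $\boldsymbol A,\boldsymbol b,\boldsymbol c$ define a family of problems (1), called *realizations*. The classical worst case optimal value [3] is infinite as soon as one realization is infeasible. For this reason Hladík [7] studied the *worst case finite optimal value*

$$\overline f_{fin}=\sup\ f(A,b,c)\ \text{ subject to }\ A\in\boldsymbol A,\ b\in\boldsymbol b,\ c\in\boldsymbol c,\ M(A,b)\ne\emptyset .$$

He proved that $\overline f_{fin}<\infty$ whenever the matrix is real [7, Proposition 5]. Xu and Burer [19] have a similar result for more general uncertainty in $b$ and $c$. Hladík also gave a problem with one interval in the matrix for which $\overline f_{fin}=\infty$ [7, Example 2]. The subsequent work on transportation and flow problems [5, 9, 14] concerns real matrices. Boveroux et al. [1] prove NP-completeness results for extreme optimal values when many matrix entries depend on one common parameter.

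Related questions belong to stability theory. Walkup and Wets [16] and Wets [17] give sufficient conditions for the continuity of the cone generated by a varying matrix and of the optimal value. Luo and Tseng [10] characterize when the constant in Hoffman's error bound [8] stays bounded under perturbations of a linear system. The property studied below is strictly weaker than a uniform Hoffman bound (Example 4). It also depends on the directions in which the entries may move (Example 1).

**Problem formulation.** We ask how far the finiteness result of [7] extends. For a given type of constraints, call $\boldsymbol A$ *tame* if $\overline f_{fin}<\infty$ for all interval vectors $\boldsymbol b$ and $\boldsymbol c$.

**Example 1.** For type (C), the $1\times1$ matrix $[0,1]$ is tame. Indeed, if $ax\le b$, $x\ge0$ is feasible and $a\geq0$, then $x=0$ is feasible, so $\overline f_{fin}\le0$. The matrix $[-1,0]$ is not tame, since for $t>0$ the minimum of $x$ subject to $-tx\le-1$, $x\ge0$ is $1/t$.

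We show that this behaviour, which is also that of [7, Example 2], occurs inside every interval matrix that is not tame (Proposition 1). Detecting it is NP-hard even for type (C), where the classical best and worst case values need just one LP problem each. Section 3 proves this together with a tight conditional bound in terms of $k$. Section 4 gives a finite reduction for all types. It implies that tameness is coNP-complete and that tame matrices satisfy $\overline f_{fin}\le 2^{\mathrm{poly}(L)}$.

## 2. General results

Slack variables do not duplicate any coefficient. We can therefore treat all types at once in the form

$$M(A,b)=\{x\in K;\ Ax=b\},\qquad K=\{x\in\mathbb R^n;\ x_j\ge0\text{ for }j\in P\}, \tag{2}$$

where $P$ is a given index set. We will see after Proposition 1 that allowing costs on the slack variables does not affect tameness.

Let $K^*$ consist of the vectors that are nonnegative on $P$ and zero elsewhere, and put

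$$X(A)=M(A,0),\qquad Y(A)=\{y;\ A^Ty\in K^*\},\qquad C(A)=\{b;\ M(A,b)\neq\emptyset\}.$$

By the Farkas lemma, $b\in C(A)$ if and only if $y^Tb\ge0$ for all $y\in Y(A)$. We also use

$$h(A,b)=\min\{\|x\|;\ x\in M(A,b)\},$$
$$H(\boldsymbol A)=\sup\{h(A,b);\ A\in\boldsymbol A,\ b\in C(A),\ \|b\|\le1\}.$$

The function $h$ is positively homogeneous and subadditive in $b$.

A *move* at $A\in\boldsymbol A$ is a triple $(i,j,\delta)$ with $\delta=\pm1$ such that $A+t\delta e_ie_j^T\in\boldsymbol A$ for small $t>0$. An *obstruction* consists of a matrix $A\in\boldsymbol A$, a move $(i,j,\delta)$ at $A$, and vectors

$$x\in X(A),\quad y\in Y(A)\quad\text{with}\quad \delta y_ix_j<0 .$$

Products $y_ix_j$ of optimal solutions are familiar from the formulae for marginal values [18]. Here they are formed from recession directions instead. By the Farkas lemma, there is no obstruction if and only if

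$$\delta x_je_i\in C(A)\quad\text{for all }A\in\boldsymbol A,\text{ all moves }(i,j,\delta)\text{ at }A\text{ and all }x\in X(A). \tag{3}$$

### 2.1. Characterization

The following lemma shortens a solution $x$ by using a kernel vector of another matrix.

**Lemma 1.** *Let $x\in K$, and let $v\ne0$ have support $S$, where $x_j\neq0$ and $0<v_j/x_j\le2$ for $j\in S$. Let $A$ and $\tilde A$ agree in the columns outside $S$, and let $\tilde Av=0$. Put $u_j=v_j(A-\tilde A)e_j$ for $j\in S$. If*

$$\gamma:=\sum_{j\in S}h(\tilde A,u_j)<\frac12\min_{j\in S}|v_j|,$$

*then $h(A,Ax)<\|x\|$.*

*Proof.* Choose $g_j\in K$ with $\tilde Ag_j=u_j$ and $\|g_j\|=h(\tilde A,u_j)$. Define $D_{lj}=(g_j)_l/v_l$ for $l,j\in S$. Then

$$Ag_j=u_j+(A-\tilde A)g_j=u_j+\sum_{l\in S}D_{lj}u_l .$$

The absolute row sums of $D$ are less than $1/2$. By the Neumann series, $\lambda=(I+D)^{-1}e$ exists and satisfies $0\le\lambda\le2e$. Hence $z=\sum_j\lambda_jg_j$ lies in $K$, has norm at most $2\gamma$, and

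$$Az=\sum_{l\in S}\big((I+D)\lambda\big)_l\,u_l=\sum_{l\in S}u_l=Av.$$

Each entry of $x-v/2$ lies between zero and the corresponding entry of $x$. Thus $x-v/2+z/2$ belongs to $M(A,Ax)$, and its norm is at most $\|x\|-\|v\|/2+\gamma<\|x\|$. □

**Proposition 1.** *For the form (2), the following are equivalent:*

- *(a) $\boldsymbol A$ is tame;*
- *(b) $H(\boldsymbol A)<\infty$;*
- *(c) the set $\{(A,b);\ A\in\boldsymbol A,\ b\in C(A)\}$ is closed;*
- *(d) $\boldsymbol A$ has no obstruction.*

*Moreover, given an obstruction, put $b=-\operatorname{sgn}(y_i)e_i$ and $c=\operatorname{sgn}(x_j)e_j$. Then $M(A,b)=\emptyset$ and*

$$f(A+t\delta e_ie_j^T,\,b,\,c)=1/t\quad\text{for all }t>0. \tag{4}$$

*Proof.* We begin with the last assertion. Scale $x,y$ so that $|x_j|=|y_i|=1$. Then $\delta y_ix_j=-1$, $b=\delta x_je_i$ and $c=x_je_j$. Write $A_t=A+t\delta e_ie_j^T$. For $t>0$, the point $x/t$ lies in $M(A_t,b)$ and has objective value $1/t$. For $t\ge0$, each $z\in M(A_t,b)$ satisfies

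$$-1=y^Tb=y^TAz+t\delta y_iz_j\ge-t\,c^Tz .$$

This proves (4) and the infeasibility at $t=0$. Consequently, each of (a) and (c) implies (d).

Assume (b). Every feasible realization has a solution of norm at most $H(\boldsymbol A)\|b\|$, so

$$f(A,b,c)\le H(\boldsymbol A)\,\|b\|\,\|c\|. \tag{5}$$

This gives (a). Passing to a convergent subsequence of such solutions gives (c).

We prove that (d) implies (b) by induction on the number of uncertain columns. Suppose that (d) holds and $H(\boldsymbol A)=\infty$. After scaling, we obtain sequences $A^\nu\in\boldsymbol A$ and $x^\nu\in K$ with

$$h(A^\nu,A^\nu x^\nu)=\|x^\nu\|=1,\qquad A^\nu x^\nu\to0. \tag{6}$$

We may assume $A^\nu\to A^0$ and $x^\nu\to v$. Then $A^0v=0$ and the support $S$ of $v$ is nonempty.

Let $\tilde{\boldsymbol A}$ and $\tilde A^\nu$ arise from $\boldsymbol A$ and $A^\nu$ by replacing the columns in $S$ with those of $A^0$. Then $\tilde A^\nu\in\tilde{\boldsymbol A}\subseteq\boldsymbol A$ and $v\in X(\tilde A^\nu)$. For $j\in S$, the vectors $u_j^\nu=v_j(A^\nu-A^0)e_j$ tend to zero. If the $i$th entry of $u^\nu_j$ is nonzero, then $(i,j,\operatorname{sgn}(a^\nu_{ij}-a^0_{ij}))$ is a move at $\tilde A^\nu$ in $\boldsymbol A$. Applying (3) to each entry yields $u_j^\nu\in C(\tilde A^\nu)$.

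If $S$ contains no uncertain column, as happens in the base case, then all $u^\nu_j$ vanish. Otherwise $\tilde{\boldsymbol A}$ has fewer uncertain columns than $\boldsymbol A$ and has no obstruction, so $H(\tilde{\boldsymbol A})<\infty$ by induction. In both cases $h(\tilde A^\nu,u_j^\nu)\to0$. Since also $v_j/x_j^\nu\to1$ for $j\in S$, Lemma 1 applies for large $\nu$ and contradicts (6). □

The objective in (4) involves only a variable with an uncertain column, which is never a slack variable. Hence Proposition 1 holds for the types (A)–(C) with their original objectives.

**Example 2.** Let $\boldsymbol A$ be square and contain a nonsingular matrix, and let all variables in (2) be free. Nonsingular matrices are dense in $\boldsymbol A$, so (c) holds exactly when all members of $\boldsymbol A$ are nonsingular. Thus tameness generalizes regularity of interval matrices. For equations in free variables, its coNP-hardness already follows from Poljak and Rohn [13].

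The proof above combines columns of different realizations. Without independence, the equivalence fails even for a single parameter.

**Example 3.** For $t\in[0,1]$, consider

$$\min\ x_2\ \text{ subject to }\ x_1-x_2=b_1,\quad tx_2+x_3=b_2,\quad tx_3=b_3,\quad x\ge0 .$$

The set of feasible pairs $(t,b)$ is closed. For limits with $t>0$ this follows from the nonsingularity of the matrix. Every feasible pair satisfies $b_2\ge0$ and $0\le b_3\le tb_2$, so a limit with $t=0$ has $b_2\ge0=b_3$ and is feasible too. Nevertheless, for $b=e_2$ and $t>0$ the optimal value is $1/t$.

### 2.2. Attainment and Hoffman's bound

Tameness does not allow us to replace the supremum in $\overline f_{fin}$ by a maximum.

**Example 4.** Consider the problem of type (C)

$$\min\ -x_1-x_2\ \text{ subject to }\ [0,1]x_1-x_2\le0,\quad x_2\le[0,1],\quad -x_1\le-1,\quad x\ge0 .$$

Denote the selections from the two intervals by $t$ and $\beta$. For type (C), the vectors of an obstruction are nonnegative, so its move decreases an entry. This requires $t>0$, and then $X(A)=\{0\}$. The matrix is therefore tame.

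For $t=0$ the problem is unbounded. For $t>0$ it is feasible exactly when $\beta\ge t$, and its value is $-\beta/t-\beta$. Thus $\overline f_{fin}=-1$ is not attained.

A stronger condition guarantees attainment, and Proposition 1 characterizes it as well. The passage to tangent cones in the proof is a known technique; see Peña et al. [12].

**Corollary 1.** *For the form (2), the following are equivalent:*

- *(a) there is $H$ such that for all $A\in\boldsymbol A$, $b\in C(A)$ and $x\in K$, the distance from $x$ to $M(A,b)$ is at most $H\|Ax-b\|$;*
- *(b) whenever $A\in\boldsymbol A$, $y\in Y(A)$ and $x\in\mathbb R^n$ satisfy $Ax=0$ and $x_l(A^Ty)_l=0$ for all $l$, we have $y_ix_j=0$ at all uncertain positions $(i,j)$.*

*If they hold and some realization is feasible, then $\overline f_{fin}$ is attained.*

*Proof.* Let $K_S$ arise from $K$ by dropping the sign constraints in $S$. We show that each condition is equivalent to tameness with respect to all cones $K_S$.

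In an obstruction for $K_S$, the terms $x_l(A^Ty)_l$ are nonnegative and sum to zero, so (b) fails. Conversely, suppose (b) fails, and take $S=\operatorname{supp}x$ and any move at $(i,j)$. Then $x$ or $-x$ gives an obstruction for $K_S$.

Assume (a) and let $d\in K_S$. Let $x$ equal $|d|$ on $S$ and zero elsewhere, so that $x+d\in K$. There is $z\in M(A,A(x+d))$ with $\|z-x\|\le H\|Ad\|$. Since $z-x\in K_S$ and $A(z-x)=Ad$, Proposition 1(b) holds for $K_S$.

Conversely, let $H$ bound the constants of Proposition 1(b) for all $K_S$. Take $x\in K$ and $z\in M(A,b)$, and put $r=b-Ax$. By compactness, there is a largest $\theta\in[0,1]$ such that some $x'\in M(A,Ax+\theta r)$ satisfies $\|x'-x\|\le\theta H\|r\|$. Suppose $\theta<1$ and put $S=\operatorname{supp}x'$. The vector $(z-x')/(1-\theta)\in K_S$ is mapped to $r$, so some $d\in K_S$ has $Ad=r$ and $\|d\|\le H\|r\|$. For small $\varepsilon>0$, the point $x'+\varepsilon d\in K$ contradicts the maximality of $\theta$. This proves (a).

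Finally, the feasible realizations form a compact set by Proposition 1(c). Let $(A,b,c)$ be the limit of a maximizing sequence. By (a), each $x\in M(A,b)$ is a limit of feasible solutions along this sequence. Hence $\overline f_{fin}\le c^Tx$, and so $\overline f_{fin}=f(A,b,c)$. □

### 2.3. Changing one entry

Both of our tests for tameness rely on the following property.

**Lemma 2.** *Let $\boldsymbol A$ be tame, $A\in\boldsymbol A$, $\underline a_{pq}<a_{pq}<\overline a_{pq}$, and $x\in X(A)$ with $x_q\ne0$. Let $A(\alpha)$ be the matrix $A$ with $a_{pq}$ replaced by $\alpha$. Then for every $\alpha\in[\underline a_{pq},\overline a_{pq}]$ there is $x'\in X(A(\alpha))$ with $x'_q=x_q$.*

*Proof.* Let $T$ be the set of real $\alpha$ for which such an $x'$ exists. As $x'_q$ is fixed, the conditions are linear in $(x',\alpha)$. Hence $T$ is a closed, possibly unbounded, interval containing $a_{pq}$. It suffices to show that $T$ has no endpoint in $(\underline a_{pq},\overline a_{pq})$.

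Let $\alpha\in T$ lie in this open interval, with a corresponding vector $x'$, and let $\delta=\pm1$. By (3), there is $g\in K$ with $A(\alpha)g=-\delta x_qe_p$. For small $\theta>0$, the ratio $r=(x_q+\theta g_q)/x_q$ is positive, and

$$A(\alpha+\delta\theta/r)\,(x'+\theta g)=-\theta\delta x_qe_p+\theta\delta x_qe_p=0 .$$

The vector $(x'+\theta g)/r$ shows that $\alpha+\delta\theta/r\in T$. Thus $T$ extends to both sides of $\alpha$. □

## 3. The special case of type (C)

In this section we omit the slack variables, so that

$$X(A)=\{x\ge0;\ Ax\le0\},\qquad Y(A)=\{y\ge0;\ A^Ty\ge0\}.$$

An obstruction now amounts to $A\in\boldsymbol A$, $x\in X(A)$, $y\in Y(A)$ and a position with $a_{ij}>\underline a_{ij}$ and $y_ix_j>0$.

### 3.1. Lower bound

In the *set splitting* problem, we are given a nonempty family $\mathcal R$ of nonempty subsets of $V=\{1,\dots,N\}$. The question is whether some $W\subseteq V$ meets every member of $\mathcal R$ and contains none. The problem is NP-complete [6].

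The strong exponential time hypothesis (SETH) states that for each $\varepsilon<1$ there is $q$ such that $q$-SAT with $N$ variables cannot be solved in time $O(2^{\varepsilon N})$. Cygan et al. [2] proved that, under SETH, set splitting cannot be solved in time $2^{\varepsilon N}$ times a polynomial for any $\varepsilon<1$.

**Proposition 2.** *For each of the types (A)–(C), checking tameness is coNP-hard, even if $\underline A$ and $\overline A$ have entries in $\{0,\pm1\}$. Under SETH, it cannot be done in time $2^{\varepsilon k}\mathrm{poly}(L)$ for any $\varepsilon<1$.*

*Proof.* Given $\mathcal R$, minimize $x_0$ over nonnegative variables $x_0$, $x_l$ $(l\in V)$ and $z_R$ $(R\in\mathcal R)$ subject to

$$
\begin{aligned}
{[0,1]}\,x_l&\le0, && l\in V,\\
\textstyle\sum_{R\ni l}z_R-x_l&\le0, && l\in V,\\
x_0-\textstyle\sum_{l\in R}x_l&\le0, && R\in\mathcal R,\\
-[0,1]\,x_0-\textstyle\sum_{R\in\mathcal R}z_R&\le-1 .
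\end{aligned} \tag{7}
$$

Here $k=N+1$. In a realization, let $t_l$ be the coefficients in the first group of constraints, and let $-s$ be the coefficient of $x_0$ in the last one. Put $W=\{l;\ t_l=0\}$. The first group forces $x_l=0$ for $l\in V\setminus W$. There are two cases.

- If $W$ contains some $R\in\mathcal R$, set $z_R=1$ and $x_l=1$ for $l\in R$, and let the other variables vanish. This point is feasible, so the optimal value is $0$.
- If $W$ contains no member of $\mathcal R$, the second group forces $z=0$. The realization is then feasible exactly when $s>0$ and $W$ meets every member of $\mathcal R$. In that case its value is $1/s$.

If $\mathcal R$ can be split, then $\overline f_{fin}=\infty$ and the matrix is not tame.

Suppose that $\mathcal R$ cannot be split and that there is an obstruction at $(i,j)$. This is not the position of any $t_l$, because $t_l>0$ forces $x_l=0$ on $X(A)$. So $i$ is the last row, and $X(A)$ contains a vector with $x_0>0$. By the third group of constraints, $W$ meets every member of $\mathcal R$, and hence it contains one. Then (7) is feasible, which means that $-e_i\in C(A)$. Thus $y_i\le0$ on $Y(A)$, a contradiction. By Proposition 1, the matrix is tame.

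For type (A), add slack variables. For type (B), write the sign constraints as additional rows. If these rows have right-hand side $d$, the substitution $x'=x+d$ gives the problem of type (C) with right-hand side $b+Ad$ and shifts the objective by $c^Td$. Both quantities are bounded over interval data. Hence tameness for type (C) implies tameness for type (B), and the converse follows by taking $d=0$. □

In the instances (7), the vectors $b$ and $c$ are real and $\overline f_{fin}$ is either $0$ or $\infty$. It is therefore NP-hard even to distinguish these two values.

### 3.2. A matching test

For a set $U$ of uncertain positions, let $A_U$ agree with $\overline A$ on $U$ and with $\underline A$ elsewhere.

**Proposition 3.** *For type (C), the matrix $\boldsymbol A$ is not tame if and only if there are a set $U$, a position $(i,j)\in U$, and vectors $y\in Y(A_U)$ and $x$ such that $y_ix_j>0$ and*

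$$x\in X(\underline A),\qquad (\underline Ax)_p<0\ \text{ whenever }(p,q)\in U\text{ and }x_q>0. \tag{8}$$

*This can be checked in time $2^k\mathrm{poly}(L)$.*

*Proof.* Condition (8) says that $x\in X(\underline A+\varepsilon(A_U-\underline A))$ for small $\varepsilon>0$. Given an obstruction at $A$, let $U$ consist of the positions where $A$ exceeds $\underline A$. Then $\underline A+\varepsilon(A_U-\underline A)\le A\le A_U$ for small $\varepsilon$, so the same $x,y$ have the required properties.

Conversely, suppose that such data exist and $\boldsymbol A$ is tame. Start with $A=\underline A+\varepsilon(A_U-\underline A)$, where $\varepsilon\in(0,1)$ is so small that $x\in X(A)$. One at a time, raise the entries $(p,q)\in U$ with $y_p>0$ to their upper bounds. If $x_q=0$, keep $x$ and $(i,j)$. If $x_q>0$, replace $x$ using Lemma 2, and replace $(i,j)$ by $(p,q)$. Throughout, $x\in X(A)$, $(i,j)\in U$ and $y_ix_j>0$. At the end $A^Ty=A_U^Ty\ge0$, so we have an obstruction, a contradiction.

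For a fixed $U$, it suffices to find $y$ and $x$ with the largest possible supports. For $y$, take a relative interior point of $Y(A_U)$, which is computable by linear programming. For $x$, start with $J=\emptyset$ and compute a relative interior point of the cone $\{x\in X(\underline A);\ x_J=0\}$. If it violates (8) at $(p,q)$, then row $p$ is tight on the whole cone. Every solution of (8) then has $x_q=0$, so we add $q$ to $J$ and repeat. The cone always contains all solutions of (8). After at most $n$ repetitions, we obtain a solution with the largest support. □

## 4. Cell approach

We return to the form (2). The conditions defining an obstruction are nonlinear, since the same unknown matrix multiplies both $x$ and $y$. The usual orthant decomposition based on Oettli and Prager [11] can linearize either product, but it does not enforce a common matrix. We show that a common matrix is not needed.

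Two matrices of $\boldsymbol A$ belong to the same *cell* if they are at their lower bounds in the same positions and at their upper bounds in the same positions. There are $3^k$ cells, and all matrices of a cell have the same moves.

**Proposition 4.** *The matrix $\boldsymbol A$ is not tame if and only if there are $A^1,A^2$ in one cell, a move $(i,j,\delta)$ of this cell, $x\in X(A^1)$ and $y\in Y(A^2)$ such that $\delta y_ix_j<0$.*

*Proof.* An obstruction provides such data with $A^1=A^2$.

Conversely, suppose that $\boldsymbol A$ is tame, and choose such data with $A^1$ and $A^2$ differing in as few positions as possible. By Proposition 1, they differ in some position $(p,q)$. As they lie in one cell, both of their entries at $(p,q)$ are strictly between the bounds.

- If $y_p=0$, copy this entry from $A^1$ to $A^2$.
- If $x_q=0$, copy it from $A^2$ to $A^1$.
- If $y_px_q\ne0$, copy it from $A^2$ to $A^1$, replace $x$ using Lemma 2, and replace the move by $(p,q,-\operatorname{sgn}(y_px_q))$.

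Each case yields admissible data with fewer differences, a contradiction. □

**Corollary 2.** *For each of the types (A)–(C), checking tameness is coNP-complete. It can be done in time $9^k\mathrm{poly}(L)$.*

*Proof.* Hardness is Proposition 2. Fix a cell and the signs, from $\{0,\pm1\}$, of the entries of $x$ belonging to uncertain columns. For each position $(p,q)$ that varies within the cell, substitute $w_{pq}=a^1_{pq}x_q$. The new variable must lie strictly between $\underline a_{pq}x_q$ and $\overline a_{pq}x_q$ if $x_q\ne0$, and vanish otherwise. The existence of $A^1$ and $x$ thus becomes a system of linear equations and weak and strict linear inequalities, which is decidable in polynomial time. The same applies to $A^2$ and $y$, with signs fixed in the uncertain rows.

A cell, a move and two sign vectors therefore certify that $\boldsymbol A$ is not tame. For a deterministic test, we solve at most $3^k$ systems for $x$ and, separately, at most $3^k$ systems for $y$ in each cell. We then compare the attainable signs with the moves. □

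**Size of the value.** For a real matrix with rational entries, Cramer's rule bounds all finite optimal values by $2^{\mathrm{poly}(L)}$. The compactness argument in Proposition 1 provides no estimate, but Proposition 4 lets us extend this bound to all tame matrices.

We use Hoffman's theorem [8] in the following form [15, Theorem 10.5]. If a point violates each constraint of a solvable rational linear system by at most $\eta$, then it is within distance $\kappa\eta$ of a solution. Here $\log\kappa$ is bounded by a polynomial in the encoding length of the coefficient matrix.

**Proposition 5.** *If $\boldsymbol A$ is tame and rational, then $H(\boldsymbol A)\le2^{\mathrm{poly}(L)}$. Consequently, for rational $\boldsymbol b$ and $\boldsymbol c$ we have $\overline f_{fin}\le2^{\mathrm{poly}(L)}$, where $L$ now includes their encoding.*

*Proof.* The systems (9) and (10) below have polynomial size, and their coefficients are $0$, $\pm1$ or signed endpoints of $\boldsymbol A$. Choose one constant $\kappa\le2^{\mathrm{poly}(L)}$ valid in Hoffman's theorem for all of them. We also require $\kappa\ge n$ and $\kappa\ge1+\sum_{i,j}|a_{ij}|$ for all $A\in\boldsymbol A$.

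*Step 1.* Let $(i,j,\delta)$ be a move at $A\in\boldsymbol A$, let $x\in X(A)$ have $x_j\neq0$, and put $u=\delta\operatorname{sgn}(x_j)e_i$. We claim that $h(A,u)\le\kappa$.

Let the interval matrix $\boldsymbol F$ be the closure of the cell of $A$. By Proposition 4 and the Farkas lemma, $u\in C(A')$ for all $A'$ in the cell. By Proposition 1(c), this holds for all $A'\in\boldsymbol F$.

LP duality gives $y$ with $h(A,u)=-u^Ty$ such that $(A^Ty)_l\ge-1$ for all $l$ and $(A^Ty)_l\le1$ for $l\notin P$. Fix a closed orthant $O$ containing $y$, and consider the system

$$y'\in O,\qquad\max_{A'\in\boldsymbol F}(A'^Ty')_l\ge0\ \text{ for all }l,\qquad\min_{A'\in\boldsymbol F}(A'^Ty')_l\le0\ \text{ for }l\notin P. \tag{9}$$

The maxima and minima are linear functions on $O$. The system has the zero solution, and $y$ violates each constraint by at most $1$. Hence some solution $y'$ has $\|y-y'\|\le\kappa$. Choosing the columns independently, we find $A'\in\boldsymbol F$ with $y'\in Y(A')$. Thus $u^Ty'\ge0$, and $h(A,u)=-u^Ty\le\kappa$.

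*Step 2.* Put $\rho=1/(5\kappa^4)$. We show that $H(\boldsymbol A)\le\rho^{-(n+2)}$. Otherwise there are $A\in\boldsymbol A$ and $x\in K$ with

$$h(A,Ax)=\|x\|=1,\qquad\|Ax\|<\rho^{n+2}.$$

By the pigeonhole principle, there is $\tau\in\{\rho,\rho^2,\dots,\rho^{n+1}\}$ such that no $|x_j|$ lies in $(\rho\tau,\tau]$. The set $S=\{j;\ |x_j|>\tau\}$ is nonempty because $\rho<1/n$. The other entries of $x$ have absolute value at most $\rho\tau$, so

$$\Big\|\sum_{j\in S}x_jAe_j\Big\|\le\|Ax\|+\rho\tau\sum_{i,j}|a_{ij}|\le\kappa\rho\tau.$$

With $s_j=\operatorname{sgn}x_j$, consider the homogeneous system in unknowns $v_j,w_{ij}$ $(j\in S,\ i=1,\dots,m)$

$$\sum_{j\in S}w_{ij}=0,\qquad\underline a_{ij}s_jv_j\le s_jw_{ij}\le\overline a_{ij}s_jv_j. \tag{10}$$

The point $v_j=x_j$, $w_{ij}=a_{ij}x_j$ violates it by at most $\kappa\rho\tau$. Hence there is a solution with

$$\sum_{j\in S}|v_j-x_j|+\sum_{i}\sum_{j\in S}|w_{ij}-a_{ij}x_j|\le\kappa^2\rho\tau\le\tau/5. \tag{11}$$

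In particular, $0<v_j/x_j\le2$ and $|v_j|>\tau/2$ for $j\in S$. Extend $v$ by zeros. Define $\tilde a_{ij}=w_{ij}/v_j$ for $j\in S$, and $\tilde a_{ij}=a_{ij}$ otherwise. By (10), we have $\tilde A\in\boldsymbol A$ and $v\in X(\tilde A)$.

The vectors $u_j=v_j(A-\tilde A)e_j$ have entries $a_{ij}v_j-w_{ij}$, so (11) gives $\sum_{j\in S}\|u_j\|\le\kappa^3\rho\tau$. Each nonzero entry corresponds to a move at $\tilde A$ towards $A$. Step 1, applied to $\tilde A$ and $v$, and the subadditivity of $h$ yield

$$\sum_{j\in S}h(\tilde A,u_j)\le\kappa^4\rho\tau=\frac\tau5<\frac12\min_{j\in S}|v_j|.$$

Lemma 1 now contradicts $h(A,Ax)=\|x\|$. The bound on $\overline f_{fin}$ follows from (5). □

## 5. Conclusion

The finiteness result of [7] for real matrices extends precisely to the interval matrices without an obstruction. For rational data, so does the singly exponential bound on the value. Every other interval matrix admits optimal values $1/t$ along a single coefficient. Deciding which case occurs is coNP-complete for all three types, and for type (C) the running time $2^k\mathrm{poly}(L)$ has the optimal base under SETH.

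Two questions remain. For types (A) and (B), our bounds place the best base of the exponential between 2 (under SETH) and 9. Also, Corollary 1 is only shown to be sufficient for attainment. Which interval matrices have $\overline f_{fin}$ attained for all $\boldsymbol b$ and $\boldsymbol c$ that admit a feasible realization?
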